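# From Message Passing to First-Order Logic: Fibring Is Expressively Complete and Composition Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Fibring lets the activations of one neural network set the weights of another. It has been proposed as a common framework for the logical expressiveness of Graph Neural Networks (GNNs), Graph Attention Networks (GATs) and Transformer encoders, but the resulting formulas change with the input graph. We determine the *uniform* expressive power of fibring. With rational weights and the activations ReLU, exponential and reciprocal, fibred GNNs compute exactly the queries of a fibred modal logic. These are in turn exactly the queries of first-order logic with summation that are invariant under colour refinement. We then prove that composition cannot replace fibring. The nesting depth of fibring forms a strict hierarchy, with GNNs at depth zero and attention at depth one. For every $k\ge1$, an explicit classifier on trees of height two is computable at depth $k$, but neither at smaller depth nor with $k$ logical variables, whatever the number of layers, the real weights and the o-minimal activations. The proof also gives unconditional polynomial size lower bounds for multi-layer Transformer encoders over the reals.

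## 1 Introduction

Networks are usually combined by composition, in which the output of one becomes the input of the next. Garcez & Gabbay (2004) proposed a second mechanism, modelled on the fibring of logics (Gabbay, 1999). A parent network computes the weights of a child network, runs it, and uses the result. El Harzli et al. (2025) related fibred networks to fibred modal logics and described GNNs, GATs and Transformer encoders in these terms, with one fibring architecture and one formula for each input graph and node. They asked whether fibring can also unify results that hold for all inputs at once.

Behind this question lies a more basic one: what does fibring add to composition? Garcez and Gabbay showed that it computes polynomials on unbounded domains. That advantage is lost once multiplication is available as an ordinary operation, as it is in most current architectures.

The standard yardstick for uniform expressiveness is the theorem of Barceló et al. (2020). GNNs are invariant under colour refinement, and they compute *every* first-order classifier with this invariance. The proof rests on the graded form of the van Benthem–Rosen theorem (Rosen, 1997; Otto, 2019). First-order logic, however, cannot count, average or normalise as networks do. Beyond it, GNNs with eventually constant activations correspond to Presburger logics (Benedikt et al., 2024), general sum-GNNs to a term language that mirrors their layers (Geerts et al., 2022), and non-uniform families of GNNs to a guarded counting logic (Grohe, 2023). With arbitrary combination functions, GNNs compute all invariant classifiers of bounded radius (Soeteman et al., 2026, Theorem 3.3), but the whole query is then hidden in those functions. Kuusisto & Lutz (2026) survey the area.

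As for lower bounds, messages that depend on their recipient are uniformly stronger than ordinary messages under sum aggregation (Grohe & Rosenbluth, 2024). Higher-order attention has been separated from one-layer Transformers (Sanford et al., 2023), also at infinite precision (Kozachinskiy et al., 2025). Dooley et al. (2026) bound the VC dimension of multi-layer real-valued Transformers.

We take as our yardstick FO(SUM), first-order logic with real arithmetic and summation over nodes (Grädel & Gurevich, 1998; Grohe, 2026). It can define the layers of GNNs, GATs and Transformers directly. We prove two main results.

1. **Fibring is complete** (Theorem 4.2). Fibred GNNs compute exactly the invariant queries of FO(SUM). On token sequences they compute all of FO(SUM).
2. **Composition is not** (Theorem 5.1). No bounded depth of fibring suffices. Neither does any finite collection of layer types definable in FO(SUM), nor higher-order GNNs of any fixed order. This holds for all o-minimal activations, a class that includes the usual ones.

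For Boolean first-order logic, one type of layer is complete under composition. With arithmetic, one type of layer is still complete, provided that it is combined by fibring.

Sections 2 and 3 give the definitions. Section 4 proves completeness, Section 5 proves the hierarchy, and Section 6 discusses the scope of the results. Appendix A proves the underlying circuit lower bound.

## 2 Preliminaries

Graphs are finite, simple and undirected. Each node $v$ has a feature vector $\mathbf x_v$ from a fixed set $X\subseteq\mathbb R^n$, such as $\{0,1\}^n$ or $\mathbb R^n$. We write $\mathrm N(v)$ for the neighbours of $v$ and $B_r(v)$ for the nodes at distance at most $r$. A token sequence is a complete graph whose features include any positional encodings.

*Colour refinement* assigns the colours
$$\chi_0(v)=\mathbf x_v,\qquad \chi_{r+1}(v)=\big(\chi_r(v),\{\!\{\chi_r(v'):v'\in\mathrm N(v)\}\!\}\big).$$
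A *query* assigns a real number to each pair $(G,u)$ of a graph and a node. It classifies $(G,u)$ as true if this number is positive. It is *invariant* if it agrees on $(G,u)$ and $(H,v)$ whenever $\chi_r(u)=\chi_r(v)$ for all $r$.

Fix a set $\Omega$ of activations $\mathbb R\to\mathbb R$ containing ReLU and the two ingredients of softmax, $\exp$ and $\operatorname{inv}$. Here $\operatorname{inv}(a)=1/a$ for $a\ne0$, and $\operatorname{inv}(0)=0$. These give $|a|$ and the tests
$$[a>0]=\operatorname{ReLU}(a)\operatorname{inv}(a),\qquad [a=b]=1-(a-b)\operatorname{inv}(a-b).$$
We call $\Omega$ *tame* if its members are definable in one o-minimal expansion of the real field. This covers piecewise polynomial activations with finitely many pieces, sigmoid, tanh, square roots and GELU (Wilkie, 1996; Speissegger, 1999). Tameness is needed only for the lower bounds.

The terms of FO(SUM) over $\Omega$ are
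$$\theta::=c\mid p_i(x)\mid E(x,y)\mid (x=y)\mid\theta+\theta\mid\theta\cdot\theta\mid\sigma(\theta)\mid\textstyle\sum_x\theta,$$
where $c\in\mathbb Q$ and $\sigma\in\Omega$. Variables range over all nodes, $p_i(x)$ is the $i$th feature of $x$, and adjacency and equality have values in $\{0,1\}$. Connectives and quantifiers are definable: for instance, $\exists x\,\theta$ is $[\sum_x\theta>0]$. A term with one free variable defines a query.

## 3 Fibring Graph Neural Networks

We fibre whole GNNs, so that one fibring architecture serves all graphs. The fibring functions are as simple as possible: they copy activations into weights.

**Definition 3.1.** A *network* consists of an input dimension, a finite list of *open weights*, and a finite sequence of layers. Given values for the open weights, a graph $G$ and node vectors $\mathbf h=(\mathbf h_v)_v$, each layer updates all node vectors simultaneously.

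- A *message-passing layer* sets
$$\mathbf h_v\leftarrow\sigma\Big(\mathbf B\mathbf h_v+\mathbf A\sum_{v'\in\mathrm N(v)}\mathbf h_{v'}+\mathbf C\max_{v'\in\mathrm N(v)}\mathbf h_{v'}+\mathbf b\Big).$$
Each entry of $\mathbf A,\mathbf B,\mathbf C,\mathbf b$ is a rational number or an open weight. Each coordinate of $\sigma$ is the identity or a member of $\Omega$. The maximum is coordinatewise, and is $0$ if there are no neighbours.
- A *fibring layer* has a previously defined network $\mathcal N$ as its child, and sets
$$\mathbf h_v\leftarrow\mathbf h_v\,\Vert\,\mathcal N[\mathbf h_v](G,\mathbf h)_v .$$
That is, the child is run on $(G,\mathbf h)$ with its open weights set to $\mathbf h_v$, and its output at $v$ is appended to $\mathbf h_v$.

The *fibring depth* is $0$ if there are no children, and otherwise one more than the largest depth of a child. A *fibred GNN* is a network with input dimension $n$, output dimension $1$ and no open weights.

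Below, "depth" always means fibring depth; the number of layers is unrestricted. Soeteman & ten Cate (2025) also nest GNNs, but they mark the calling node, which breaks invariance. Our child receives only weights.

Multiplication is available at depth $0$. Indeed, $4ab=(a+b)^2-(a-b)^2$, and with $y=|a|+1$ we have
$$a^2=\operatorname{inv}\big(\operatorname{inv}(y)-\operatorname{inv}(y+1)\big)-3y+1 .$$

**Proposition 3.2.** *Assume rational weights and activations in $\Omega$. GNNs with sum, mean and max aggregation are computed at depth $0$. GATs and Transformer encoders with softmax or average hard attention are computed at depth at most $1$.*

*Proof.* A mean is a sum divided by the degree. For softmax attention, the child called at $u$ reads $\mathbf h_u$ through its biases and computes at each node $v$ the score $s_v$ that $u$ assigns to $v$. It returns the sums over $\mathrm N(u)$ of $e^{s_v}$ and of $e^{s_v}$ times the value vector of $v$. The parent adds the contribution of $u$ itself and divides. For hard attention, a first call finds the maximal score $s^*$, and a second call uses $[s_v=s^*]$ in place of $e^{s_v}$. Successive calls do not increase the depth. ∎

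## 4 Exact correspondence between fibred networks and invariant logic

**A fibred modal logic:** Gabbay's fibring functions move the evaluation of a formula from one Kripke model to another. In our real-valued version, the models share their worlds and differ in their weights.

**Definition 4.1.** *Fibred formulas* are given by
$$\varphi::=c\mid p_i\mid w\mid\varphi+\varphi\mid\varphi\cdot\varphi\mid\sigma(\varphi)\mid\Diamond\varphi\mid\langle w:=\varphi\rangle\varphi ,$$
where $w$ ranges over weight variables. A graph has one Kripke model $\mathbf m_\omega$ for each assignment $\omega$ of reals to these variables. At world $v$ of $\mathbf m_\omega$:

- $p_i$ is the $i$th feature of $v$, and $w$ is $\omega(w)$;
- $\Diamond\varphi$ is the sum of $\varphi$ over $\mathrm N(v)$;
- $\langle w:=\varphi\rangle\psi$ is the value of $\psi$ at world $v$ of $\mathbf m_{\omega[w\mapsto a]}$, where $a$ is the current value of $\varphi$.

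Arithmetic is pointwise. A closed formula defines a query. The depth of $\langle w:=\varphi\rangle\psi$ is the larger of $\operatorname{depth}\varphi$ and $1+\operatorname{depth}\psi$; other constructs add no depth.

The fibring operator is a numerical form of the freeze quantifier of Alur & Henzinger (1994). For example, $\langle w:=\Diamond1\rangle\Diamond\Diamond[\Diamond1=2w]$ counts the walks of length two that end at a node of twice the starting degree.

**Theorem 4.2.** *For every query $q$, the following are equivalent.*

1. *$q$ is computed by a fibred GNN.*
2. *$q$ is defined by a closed fibred formula.*
3. *$q$ is invariant and definable in FO(SUM).*

*The translations are effective, and the translation from (2) to (1) preserves depth.*

Applying the theorem to $[\theta>0]$ gives the same equivalence for classifiers.

*Proof idea.* An invariant term can be evaluated on a tree unravelling of bounded height. On that tree, equality can be eliminated, but the resulting term still jumps back to nodes visited earlier. A network cannot remember a node. It can, however, store a numerical name for the node's colour as a weight and later find a node with that name.

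**From invariant terms to guarded terms:** Let $T_r(G,u)$ be the tree of non-backtracking walks from $u$ of length at most $r$. Each walk carries the features of its last node. The first lemma combines the locality of aggregate logics (Hella et al., 2001) with locally acyclic covers (Otto, 2004). We include both arguments.

**Lemma 4.3.** *For every invariant term $\theta(x)$ there is an $r$ such that the value of $\theta$ at $(G,u)$ always equals its value at the root of $T_r(G,u)$.*

*Proof.* For tuples in one graph, write $\bar a\approx_r\bar b$ if their induced $r$-neighbourhoods are isomorphic by a map that preserves features and sends $\bar a$ to $\bar b$. Assign radius $0$ to atoms, take maxima across arithmetic operations, and let a summation increase the radius from $r$ to $3r+1$. We claim that a term of radius $r$ agrees on $\approx_r$-equivalent tuples.

Only summation needs an argument. Let $f$ witness $\bar a\approx_{3r+1}\bar b$. It maps the $(2r+1)$-neighbourhood of $\bar a$ onto that of $\bar b$, and $\bar ac\approx_r\bar bf(c)$ for every $c$ in it. The complements of these two neighbourhoods therefore contain equally many nodes from each $\approx_r$-class. Match them accordingly. If $c$ is matched with $c'$, their $r$-balls neither meet nor touch the $r$-neighbourhoods of $\bar a$ and $\bar b$ respectively, so $\bar ac\approx_r\bar bc'$. Reindexing the sum proves the claim.

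Let $r$ be the radius of $\theta$. Let $Y$ be the set of words over the edges of $G$ that have length at most $r+1$ and no two equal consecutive letters. For an edge $e$, let the involution $\pi_e$ swap $y$ and $ye$ whenever both lie in $Y$, and fix the remaining words. Define $G'$ on the pairs $(v,y)$, with features $\mathbf x_v$, by joining $(v,y)$ to $(v',\pi_ey)$ for each edge $e=\{v,v'\}$.

The projection to $G$ is bijective on neighbourhoods, so it preserves colours. Let $u'$ be $u$ paired with the empty word. A non-backtracking walk from $u$ along $e_1,\dots,e_j$, with $j\le r+1$, lifts to a walk from $u'$ that ends with the word $e_1\cdots e_j$. These endpoints are distinct, so $B_r(u')$ induces a copy of $T=T_r(G,u)$.

In the disjoint union of $G'$ and $T$, the claim shows that $\theta$ agrees at $u'$ and at the root of $T$. By invariance, these are its values at $(G,u)$ and at the root of $T$ alone. ∎

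A term is *guarded* if it is built from constants and features by arithmetic, activations and sums $\sum_{z\in\mathrm N(y)}$. Here $y$ may be any variable in scope. Equality and other adjacency tests are not allowed.

**Lemma 4.4.** *For every term $\theta(x)$ and every $r$, there is a guarded term whose value at $(G,u)$ is the value of $\theta$ at the root of $T=T_r(G,u)$.*

*Proof.* We use inclusion–exclusion. A *pattern* is a finite rooted tree $\Pi$ of height at most $r$ whose nodes are variables. An *embedding* is an injection $\iota:\Pi\to T$ that preserves the root and the child relation. To evaluate a guarded term *at $\iota$* is to evaluate it in $G$, assigning to each $z\in\Pi$ the last node of the walk $\iota(z)$.

For each term $\theta$, pattern $\Pi$ and map $\alpha$ from the free variables of $\theta$ to $\Pi$, we construct a guarded term $\gamma(\theta,\Pi,\alpha)$. Its value at every embedding $\iota$ will be the value of $\theta$ in $T$ under $\iota\circ\alpha$. The lemma is the case of a one-node pattern.

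The atom $p_i(y)$ becomes $p_i(\alpha(y))$. Equality and adjacency become constants read from $\Pi$, because $\iota(\Pi)$ is an induced subtree. The construction commutes with arithmetic and activations.

Consider $\sum_y\theta'$. For an embedded pattern $\Pi'\supseteq\Pi$ and $z\in\Pi'$, the *region* of $z$ consists of the nodes of $T$ whose closest ancestor in $\iota(\Pi')$ is $\iota(z)$, including $\iota(z)$ itself. The regions partition $T$. It thus suffices to construct a guarded term $\zeta(\Pi',z)$ that sums $\theta'$ over all $y$ in the region of $z$, and to add up the terms $\zeta(\Pi,z)$ for $z\in\Pi$.

We use downward induction on the level of $z$. Put $\gamma_z=\gamma(\theta',\Pi',\alpha[y\mapsto z])$. At level $r$, take $\zeta(\Pi',z)=\gamma_z$. Otherwise obtain $\Pi''$ from $\Pi'$ by giving $z$ a new child $z'$, let $\zeta'=\zeta(\Pi'',z')$, and set
$$\zeta(\Pi',z)=\gamma_z+\sum_{z'\in\mathrm N(z)}\zeta'-\sum_{z''\text{ adjacent to }z\text{ in }\Pi'}\zeta'[z':=z''].$$
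The last sum is a fixed finite sum of terms, and substitution avoids capture.

The neighbours in $G$ of the last node of $\iota(z)$ correspond bijectively to the neighbours of $\iota(z)$ in $T$. The contributions of those in $\iota(\Pi')$ cancel, whatever their values. Each remaining neighbour is a child of $\iota(z)$ that extends $\iota$ to an embedding of $\Pi''$. By induction, it contributes the sum of $\theta'$ over its subtree. These subtrees and $\iota(z)$ partition the region of $z$. ∎

**From guarded terms to fibred formulas:** Write $D\varphi=\varphi+\Diamond\varphi$. The value of $D^j\varphi$ at $v$ is a sum of the values of $\varphi$ on $B_j(v)$, with positive integer coefficients that do not depend on $\varphi$.

For Boolean features, GNNs with suitable real weights can encode colours injectively (Bravo et al., 2024). Fibring gives a local encoding with rational weights and arbitrary features, because the starting node can tune the encoding to its surroundings.

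**Lemma 4.5.** *For all $R$ and $\rho$ there are a sequence $\Lambda$ of fibring operators and a formula $\nu$, with $\Lambda\nu$ closed, such that the following holds for every $(G,u)$. Under the weights obtained by executing $\Lambda$ at $u$, nodes of $B_\rho(u)$ with the same value of $\nu$ have the same colour $\chi_R$.*

*Proof.* For a fresh variable $w$, put
$$\Gamma_\rho(\varphi)=D^\rho\langle w:=\varphi\rangle D^{2\rho}\big(|\varphi-w|+\operatorname{inv}|\varphi-w|\big).$$
Its value at $u$ is nonnegative. It is at least both $\delta$ and $1/\delta$ for every positive difference $\delta$ between values of $\varphi$ on $B_\rho(u)$.

We first *pair* two formulas. After executing $\langle\lambda:=1+\Gamma_\rho(\varphi)\Gamma_\rho(\psi)\rangle$ at $u$, with $\lambda$ fresh, any positive difference in $\lambda\varphi$ on $B_\rho(u)$ exceeds every difference in $\psi$. Hence $\lambda\varphi+\psi$ determines both $\varphi$ and $\psi$ there. Repeated pairing of $p_1,\dots,p_n$ settles the case $R=0$.

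To obtain $(R+1,\rho)$, take $\Lambda$ and $\nu$ for $(R,\rho+1)$. The value $\Delta$ of $D^\rho\Diamond1$ at $u$ bounds all degrees in $B_\rho(u)$. Execute
$$\langle\beta:=(D^\rho\Diamond1)\cdot\Gamma_{\rho+1}(\nu)\rangle$$
at $u$, with $\beta$ fresh. Suppose that $v,v'\in B_\rho(u)$ have different multisets of neighbouring $\nu$-values. Let $a$ be the largest value whose multiplicities differ, say with the greater multiplicity at $v$. Every smaller value $a'$ satisfies $\beta(a-a')\ge\Delta$. The value of $\Diamond\exp(\beta\nu)$ at $v$ therefore exceeds its value at $v'$ by at least
$$e^{\beta a}(1-\Delta e^{-\Delta})>0.$$
So this formula determines the multiset of neighbouring colours $\chi_R$. Pair it with $\nu$. ∎

**Lemma 4.6.** *Every guarded term $\gamma(x)$ is equivalent to a closed fibred formula.*

*Proof.* By induction, a guarded term with at most $j$ nested sums depends only on the colours $\chi_j$ of its arguments. Suppose that $\gamma$ has at most $R$ nested sums. Put $\rho_0=0$ and $\rho_{j+1}=3\rho_j+1$. Take $\Lambda$ and $\nu$ from Lemma 4.5 for $R$ and $\rho_{R+1}$, and execute $\Lambda$ at the starting node $u$.

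Give each node variable $y$ a fresh weight variable $w_y$, and imitate the jump operator of hybrid logic by
$$@_{j,y}\,\varphi=D^{2\rho_j}\big([\nu=w_y]\cdot\varphi\big)\cdot\operatorname{inv}\big(D^{2\rho_j}[\nu=w_y]\big).$$
If $v,a\in B_{\rho_j}(u)$ and $w_y=\nu(a)$, then the value of this formula at $v$ is a weighted average of $\varphi$ over a nonempty set of nodes. All these nodes lie in $B_{3\rho_j}(u)$ and have colour $\chi_R(a)$.

Let the translation $\tau_j$ commute with constants, arithmetic and activations, and set
$$\tau_j(p_i(y))=@_{j,y}\,p_i,\qquad \tau_j\Big(\sum_{z\in\mathrm N(y)}\gamma'\Big)=@_{j,y}\,\Diamond\langle w_z:=\nu\rangle\,\tau_{j+1}(\gamma').$$
Consider a guarded term with at most $R-j$ nested sums. Assign nodes $a_y\in B_{\rho_j}(u)$ to its free variables, and let $w_y=\nu(a_y)$. We claim that its translation under $\tau_j$, evaluated anywhere in $B_{\rho_j}(u)$, equals the value of the term at $\bar a$.

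For a feature atom, the jump averages equal numbers. For a sum, let $a'$ be any node reached by the jump. Its neighbours lie in $B_{\rho_{j+1}}(u)$, so by induction it contributes
$$\sum_{b\in\mathrm N(a')}\gamma'(\bar a,b)=\sum_{b\in\mathrm N(a_y)}\gamma'(\bar a,b).$$
The equality holds because $\chi_R(a')=\chi_R(a_y)$ and $\gamma'$ has at most $R-1$ nested sums. Again the jump averages equal numbers, which proves the claim. The required formula is $\Lambda\langle w_x:=\nu\rangle\tau_0(\gamma)$. ∎

*Proof of Theorem 4.2.* Lemmas 4.3, 4.4 and 4.6 give (3)⇒(2).

For (2)⇒(1), keep the input features in the first $n$ coordinates and append the values of subformulas inductively. Free weight variables are open weights, read through biases. Arithmetic, activations and $\Diamond$ need only message-passing layers. For $\langle w:=\varphi\rangle\psi$, append $\varphi$ and the values of the other free variables of $\psi$. Then use a fibring layer whose child computes $\psi$, taking its free variables from those coordinates.

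For (1)⇒(3), use induction on depth and then on layers, treating inputs and open weights as placeholders. Sums are terms. A maximum is the average over those neighbours that no neighbour exceeds, so it is also a term. For a fibring layer evaluated at $x$, take the child's term and substitute the parent's terms for its inputs, and the parent's terms at $x$ for its open weights.

The same induction gives every network a number $R$ such that its output at $v$ is determined by its open weights and $\chi_R(v)$. At a fibring layer, the numbers for the preceding layers and for the child add up. This proves invariance. ∎

**Corollary 4.7.** *On token sequences, fibred GNNs compute exactly the queries of FO(SUM).*

*Proof.* On a complete graph $G$, replace $E(x,y)$ by $1-(x=y)$. The resulting term ignores edges, so it has the same value on $G$ as on the star $T_1(G,u)$. Apply Lemmas 4.4 and 4.6, which do not assume invariance, and then Theorem 4.2. ∎

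## 5 Application to uniform expressiveness of GNNs, GATs and Transformer encoders

For $\mathbf a=(a_1,\dots,a_m)$, define
$$F_d(\mathbf a)=\sum_{i_1,\dots,i_d=1}^m\exp(a_{i_1}\cdots a_{i_d}).$$
Thus $F_2$ is the sum of the softmax denominators of scalar self-attention, and $F_3$ plays the same role for third-order attention. Let $\mathsf P_d$ be the problem of deciding whether $F_d(\mathbf a)>t$, for any $m$ and positive rationals $a_i,t$. We use two encodings.

**Sequences.** There are $m$ tokens with features $(a_i,t)$. The answer is read at the first token.

**Trees.** Let $s$ be a common denominator of the input. The root has $s$ *unit* leaves, $st$ *threshold* leaves and $m$ *data* children. The $i$th data node has $sa_i$ *plain* leaves. The only features are five Booleans that mark these roles. The answer is read at the root.

### 5.1 Fibring depth forms a strict hierarchy

**Theorem 5.1.** *For every $k\ge1$ and either encoding, the following hold.*

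1. *A fibred GNN of depth $k$, using only ReLU, $\exp$ and $\operatorname{inv}$, decides $\mathsf P_{k+1}$.*
2. *Let $\Omega$ be tame. For every fibred GNN of depth less than $k$, and every FO(SUM) term with at most $k$ variables, there is a finite set of instances of $\mathsf P_{k+1}$ on which it makes an error, however its constants are replaced by real numbers.*

Variables may be reused within a term. Part 2 also rules out choosing new weights for each bound on the input size.

The proof uses *circuits*. These are sequences of gates, each of which is an input, a real constant, the sum or product of two earlier gates, or an activation applied to an earlier gate. A circuit accepts if its last gate is positive. Put $K=(1,2)^m\times(1,\,m^de^{2^d})$.

**Theorem 5.2.** *Let $\Omega$ be tame and $m\ge d\ge2$. Consider a circuit with $S$ gates and inputs $(\mathbf a,t)$. Suppose that, for every $\varepsilon>0$, its constants can be chosen so that the points of $K$ at which it correctly decides $F_d(\mathbf a)>t$ are $\varepsilon$-dense in $K$. Then*
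$$(d+1)(S+2)\ge\binom md .$$

*Proof idea.* The derivatives of order $d$ of a decision boundary are determined by $d+1$ numbers per gate. For a small circuit they therefore satisfy a polynomial identity, and o-minimality carries this identity to limits of boundaries. But $F_d$ has $\binom md$ algebraically independent derivatives. Appendix A gives the full proof.

*Proof of Theorem 5.1.* For part 1 on trees, the formula $\alpha=\Diamond p_{\rm plain}\cdot\operatorname{inv}(\Diamond\Diamond p_{\rm unit})$ has value $a_i$ at the $i$th data node. At any data node, $A\varphi=\Diamond(p_{\rm root}\cdot\Diamond(p_{\rm data}\cdot\varphi))$ sums $\varphi$ over all data nodes. Set
$$\psi_1=A\exp(w\alpha),\qquad\psi_{j+1}=A\langle w:=w\alpha\rangle\psi_j .$$
Then $\psi_j$ has depth $j-1$, and its value at a data node is $\sum_{i_1,\dots,i_j}\exp(wa_{i_1}\cdots a_{i_j})$. Hence
$$\Diamond\big(p_{\rm data}\cdot\langle w:=\alpha\rangle\psi_k\big)-\Diamond p_{\rm threshold}\cdot\operatorname{inv}(\Diamond p_{\rm unit})$$
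has depth $k$ and value $F_{k+1}(\mathbf a)-t$ at the root. On sequences, use $\alpha=p_1$, $A=D$ and the formula $D\langle w:=\alpha\rangle\psi_k-p_2$. Theorem 4.2 supplies the networks.

For part 2, fix $m$ and consider the inputs in $K$ with a given common denominator $s\ge k$. We simulate the network or term on these inputs by a circuit with $O(m^k)$ gates, in which only the constants depend on $s$.

The nodes of the tree form $2m+3$ classes: the root, each data node, each family of plain leaves, the unit leaves and the threshold leaves. Permutations within classes are automorphisms. All class sizes are computed by $O(m)$ gates, and each class of leaves has at least $k$ members. For sequences, use $m$ singleton classes.

*Networks.* Nodes in one class carry the same vector. This remains true inside every call of a child, since a call does not mark a node. A message-passing layer costs $O(m)$ gates. On trees this is because only $2m+2$ pairs of classes are adjacent. On sequences, use prefix and suffix sums and maxima. A binary maximum is $a+\operatorname{ReLU}(b-a)$. A fibring layer calls its child once per class, so a network of depth $j$ costs $O(m^{j+1})$ gates.

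*Terms.* The value of a subterm depends only on the classes of its arguments and the equalities among them. There are $O(m^k)$ such types, and we compute one value per type. A subterm $\sum_y\theta$ has at most $k-1$ free variables. For each of its $O(m^{k-1})$ types, add one contribution for each distinct node already assigned. Then add one contribution for a new node from each class that has one, multiplied by the number of unassigned nodes in that class. This takes $O(m)$ gates per type.

Suppose that every finite set of instances could be decided by some choice of constants. Applying this to the grid of mesh $1/s$ in $K$, for arbitrarily large $s$, gives the hypothesis of Theorem 5.2 with $d=k+1$. Hence $\binom m{k+1}=O(m^k)$, which fails for large $m$. ∎

### 5.2 Composition cannot replace fibring

A *layer type* is a tuple of FO(SUM) terms in one free variable that computes a new node vector from the current ones. Its constants are regarded as trainable real weights.

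**Corollary 5.3.** *Let $\Omega$ be tame. No family of layer types with a bounded number of variables, and in particular no finite family, computes all invariant FO(SUM) classifiers by composition. The failure occurs on trees of height two with Boolean features.*

*Proof.* Composing layers with $k$ variables gives terms with $k$ variables, since variable names can be permuted before each substitution. By Theorem 5.1 these terms cannot decide $\mathsf P_{k+1}$. By Theorems 5.1 and 4.2, an invariant term does. ∎

Three variables suffice for layers of any width that combine sum, mean and max aggregation, global readout, and local or global attention. Higher-order GNNs of a fixed order are also terms with boundedly many variables (Geerts & Reutter, 2022), so Theorem 5.1 applies to them. They can distinguish more graphs than any fibred GNN, yet they miss classifiers that fibred GNNs compute.

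**Corollary 5.4.** *Fix $d\ge3$. Consider a Transformer encoder on $m$ tokens with $M$ weights, counted separately in each layer. Allow any number of layers, softmax or average hard attention, tame activations and arbitrary positional encodings. If, for every $\varepsilon>0$, some choice of real weights approximates $F_d$ within $\varepsilon$ on $(1,2)^m$, then $M\ge c_d\,m^{d-2}$ for all large $m$, where $c_d>0$ depends only on $d$.*

*Proof.* The encoder is a circuit with $O(Mm^2)$ gates. Subtracting $t$ from its output gives the correct decision whenever $|F_d(\mathbf a)-t|>\varepsilon$. Apply Theorem 5.2. ∎

By contrast, one fixed fibred GNN of depth $d-1$ computes $F_d$ exactly for every $m$.

## 6 Discussion, Conclusion and Future Work

Fibring gives a uniform account of GNNs, GATs and Transformer encoders. Each network translates into a single formula of one modal logic, and these architectures lie in the first two levels of a strict hierarchy. The union of the hierarchy has a description that mentions neither networks nor fibring: it is the invariant part of first-order logic with summation.

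The results concern exact real arithmetic. In particular, the names in Lemma 4.5 can be very large, and we make no claim about floating-point implementations. The lower bound on trees uses Boolean features, whereas the one on sequences uses numerical tokens and does not separate languages over a finite alphabet. We also do not claim that attention exhausts depth one.

Lemmas 4.3 and 4.4 hold for any activations, but both the naming construction and the separating classifiers use the exponential. It remains open whether completeness and strictness hold with only ReLU, reciprocal and rational weights. Another question is whether invariant terms with a fixed number of variables can be computed at a fixed fibring depth.

## A Proof of Theorem 5.2

Counting derivatives to rule out superpositions goes back to Hilbert's remarks on his thirteenth problem. Shamos & Yuval (1976) used the independence of many summands to bound the cost of a sum. Passing from a degenerate level set to nearby regular ones follows the perturbation idea of Bürgisser (2004).

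Fix an o-minimal expansion of the real field that defines $\Omega$. "Definable" allows real parameters, and boxes are nonempty and open. We use the following standard consequences of monotonicity, $C^d$ cell decomposition and definable choice (van den Dries, 1998, Chapters 3, 4, 6 and 7).

- **(O1)** A definable function on an interval is $C^d$ outside a finite set and has one-sided limits in $[-\infty,\infty]$. A definable condition on $s$ is eventually true or eventually false as $s\to\infty$.
- **(O2)** A definable set with empty interior is nowhere dense. If it lies in $\mathbb R^m\times\mathbb R$, then every box in $\mathbb R^m$ contains a box over which its fibres are finite.
- **(O3)** A definable family of nonempty sets has a definable choice function.
- **(O4)** Suppose that, for each $z$ in a box $U$, a definable condition on $(z,s)$ holds for all large $s$. Then it holds on $U'\times(s_0,\infty)$ for some box $U'\subseteq U$ and some $s_0$. Any given definable function may also be assumed $C^d$ there.

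For (O4), take the top cell over an open cell that meets $U$, and a box with compact closure in their intersection. Substituting $\eta=1/s$ gives the corresponding statement for small $\eta>0$.

For a $C^d$ function $g(\mathbf a)$, let $Jg$ be the list of its $\binom md$ derivatives $\partial_Ig$. Here $I$ ranges over the $d$-element subsets of $\{1,\dots,m\}$, and $\partial_I$ differentiates once in each variable of $I$.

**Lemma A.1.** *Let $f$ be definable and $C^d$ on a box $U$. Let $g(\mathbf a,s)$ be definable, and suppose that for each $\mathbf a\in U$ it is defined for all large $s$ and tends to $f(\mathbf a)$. Then, on some smaller box, $g(\cdot,s)$ is $C^d$ for all large $s$ and $Jg(\cdot,s)\to Jf$ pointwise.*

*Proof.* By (O4), we may assume that $g$ is $C^d$ on $U\times(s_0,\infty)$. It suffices to treat one first derivative and iterate, shrinking the box finitely often. By (O1), the limit $\ell(\mathbf a)=\lim_s\partial_ig(\mathbf a,s)$ exists in $[-\infty,\infty]$.

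Suppose that $\{\partial_if<c<\ell\}$ has interior for some rational $c$. By (O4), $\partial_if<c<\partial_ig$ on some box for all large $s$. Integrate along a segment of length $\delta$ in direction $i$ and let $s\to\infty$. The increment of $f$ is then both less than $c\delta$ and at least $c\delta$, a contradiction. The same argument applies to $\{\ell<c<\partial_if\}$.

By (O2) and Baire's theorem, the definable set $\{\ell\ne\partial_if\}$ has empty interior. It is therefore nowhere dense, and some box avoids it. ∎

Assume from now on that $\binom md>(d+1)(S+2)$. Append a ReLU gate to the circuit, which does not change its decisions.

**Lemma A.2.** *There is a nonzero polynomial $P$, independent of the values of the constants, with the following property. Let $y(\mathbf a,t)$ be the value of a gate. Suppose that, near some point, all activation gates up to that gate act as $C^d$ functions of their arguments, and $\partial_ty\ne0$. If $t=g(\mathbf a)$ describes the level set of $y$ through that point, then $P(Jg)=0$ there.*

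*Proof.* List the values of the input and constant gates, together with the derivatives of orders $0,\dots,d$ of each activation at its argument. By the chain and product rules, the derivatives of $y$ of order at most $d$ are fixed polynomials in this list. Implicit differentiation makes the entries of $Jg$ fixed polynomials in the list and $1/\partial_ty$.

These are $\binom md$ polynomials in at most $(d+1)(S+1)+1$ variables. There are more polynomials than variables, so they satisfy a nonzero polynomial relation. Let $P$ be the product of these relations over all gates. ∎

For each activation in the circuit, fix a finite set of *breakpoints*, including $0$, outside which it is $C^d$. Its *pieces* are the breakpoints and the complementary open intervals. An activation gate *switches* at an input point if the piece containing its argument is not constant on any neighbourhood of that point. The set where a gate switches is closed, and is definable uniformly in the constants.

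**Lemma A.3.** *Fix the constants. Let $g$ be definable and $C^d$ on a box $U$, and suppose that at each point of its graph some gate switches. Then $P(Jg)=0$ on $U$.*

*Proof.* Otherwise, shrink $U$ so that $P(Jg)$ never vanishes. Take the first gate that switches at $(\mathbf a,g(\mathbf a))$ for all $\mathbf a$ in some smaller box. By (O2) such a gate exists, and we may shrink $U$ so that it switches everywhere on the graph while no earlier gate switches anywhere on it.

Let $y$ be its argument, and let $W$ be the open set on which no earlier gate switches. Near each point of $W$, every earlier activation acts as a constant or as a $C^d$ function. Thus $y$ is $C^d$ on $W$, and Lemma A.2 applies wherever $\partial_ty\neq0$ in $W$. Since the gate switches and $y$ is continuous, $y$ takes only breakpoint values on the graph. The graph is connected, so $y$ equals a single breakpoint $b$ there. Moreover, $y$ is not identically $b$ near any point of the graph.

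For each $\mathbf a$, the sign of $y(\mathbf a,g(\mathbf a)+\eta)-b$ is constant for small positive $\eta$, and likewise for small negative $\eta$. Shrink $U$ so that these two signs do not depend on $\mathbf a$. They are not both zero, since (O4) would then make $y$ identically $b$ near a point of the graph. We treat the case of a positive sign for $\eta>0$. The other cases differ only in signs.

By (O1), for each $\mathbf a$ and all small $\eta>0$, the point $(\mathbf a,g(\mathbf a)+\eta)$ lies in $W$ and has $\partial_ty>0$. By (O4), we may assume this for all $\mathbf a\in U$ and $0<\eta\le\eta_0$. For each $\mathbf a$ and all large $s$, the equation
$$y(\mathbf a,t)=b+1/s$$
then has a unique solution $t=h(\mathbf a,s)$ between $g(\mathbf a)$ and $g(\mathbf a)+\eta_0$. The function $h$ is definable and tends to $g$. Lemma A.2 gives $P(Jh(\cdot,s))=0$. By Lemma A.1, $P(Jg)=0$ on a smaller box, a contradiction. ∎

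*Proof of Theorem 5.2.* The density hypothesis is a definable condition on $\varepsilon$ and the constants. By (O3), choose constants $c(s)$ definably so that the correctly decided points are $(1/s)$-dense in $K$.

Let $Z$ be the set of points of $K$ that are decided incorrectly for all large $s$. It has empty interior, since otherwise (O4) would contradict density. By (O1), every point of $K\setminus Z$ is decided correctly for all large $s$. By (O2), there is a box $U\subseteq(1,2)^m$ over which $Z$ has finite fibres.

For $\mathbf a\in U$, let $g(\mathbf a,s)$ be the number $t$ closest to $F_d(\mathbf a)$ at which some gate switches under the constants $c(s)$. Break ties downwards. Given $\eta>0$, choose $t_-<F_d(\mathbf a)<t_+$ within $\eta$ of $F_d(\mathbf a)$, with $(\mathbf a,t_\pm)\in K\setminus Z$. For all large $s$, the circuit accepts at $t_-$ and rejects at $t_+$, so its last gate switches somewhere in $[t_-,t_+]$. Hence $g(\mathbf a,s)$ is defined for all large $s$ and tends to $F_d(\mathbf a)$.

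Lemmas A.1 and A.3 now give $P(JF_d)=0$ on a box. By analyticity, this identity holds on all of $\mathbb R^m$.

Write $a_I=\prod_{i\in I}a_i$. Only the $d!$ tuples that enumerate $I$ contribute to $\partial_IF_d$. Thus
$$\partial_IF_d=q_I(\mathbf a)\,e^{a_I},$$
where $q_I$ is a nonzero polynomial with nonnegative coefficients. Expanding $P$ into monomials, with exponent vectors $\mu$ and nonzero coefficients $c_\mu$, gives
$$0=\sum_\mu c_\mu\Big(\prod_Iq_I(\mathbf a)^{\mu_I}\Big)\exp\Big(\sum_I\mu_Ia_I\Big).$$
The forms $\sum_I\mu_Ia_I$ are distinct and homogeneous of degree $d$. Choose a point $\mathbf a$ with positive coordinates at which their values are distinct, and evaluate the identity at $\lambda\mathbf a$ as $\lambda\to\infty$. Each polynomial factor stays bounded away from zero and grows at most polynomially. The term with the largest exponent therefore dominates, so the sum cannot vanish identically. This contradiction proves the theorem. ∎
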